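# Optimal Differentially Private Dual Risk Minimization with Sparsity-Inducing Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization with a submodular sparsity-inducing norm has a dual problem over a symmetric submodular polyhedron. Existing privacy guarantees for this dual depend on the Gaussian width of the polyhedron or on the dimension. We ask for the best possible accuracy for each individual norm. For convex Lipschitz losses under concentrated differential privacy, we determine it up to universal constants, for every submodular function, regularization parameter, dimension and sample size. It is given by the Euclidean radius of the polyhedron after clipping to a random Gaussian box. For strongly convex losses the clipped radius is replaced by a clipped Gaussian width. We prove this bound tight for integer-valued functions unless the regularization is very weak, and for all functions given enough data and strong privacy. One algorithm attains both bounds: it samples a sketch of the dual solution and takes a single noisy Frank-Wolfe step. The analysis also shows that soft thresholding is minimax, up to a universal constant, for Gaussian denoising over every symmetric submodular polyhedron.

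## 1 Introduction

Models are routinely fitted to records that their owners expect to remain confidential. Differential privacy limits how much any one record can influence what is published. This has a cost in accuracy, and one would like to know how the structure of a problem affects that cost.

In Empirical Risk Minimization (ERM), structure is often imposed by a norm built from a submodular function [2]. The Lasso, overlapping group norms and hierarchical norms are examples. The dual problem asks for a linear penalty that can stand in for the norm. A good dual point certifies a nearly optimal lower bound on the risk. For strongly convex losses, it also lets the data holder approximate the primal solution without evaluating the norm.

Sesh Kumar and Deisenroth [20] began the study of this dual under privacy. They gave an upper bound of order $n^{-2/3}$ involving the Gaussian width and the number of vertices of the dual polytope. We ask which quantity actually determines the cost of privacy in the dual, for a given norm.

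*Contribution.* (i) We determine the minimax dual excess risk for convex Lipschitz losses and every submodular norm, with no logarithmic gap (Theorem 1). (ii) For strongly convex losses we give a rate that is never worse than order $1/n$ for a fixed polytope, and prove it optimal in two broad regimes (Theorem 2). (iii) We prove a thresholding theorem for symmetric submodular polyhedra (Theorem 3). It underlies (i) and also gives their minimax denoising risk (Corollary 1).

## 2 Background

Let $V=\{1,\dots,p\}$. Let $F:2^V\to\mathbb R$ be non-decreasing and submodular, with $F(\varnothing)=0$ and positive values on singletons. Its Lovász extension is $f(\theta)=\int_0^\infty F(\{j:\theta_j>t\})\,dt$ for $\theta\ge0$. The associated norm is $\Omega_\infty(\theta)=f(|\theta|)$.

*Symmetric submodular polyhedron.* Write $s(A)=\sum_{j\in A}s_j$. The norm $\Omega_\infty$ is the support function of
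$$|P|(F)=\{s\in\mathbb R^p:\ |s|(A)\le F(A)\text{ for all }A\subseteq V\}.$$
For $\lambda>0$, put $K=\frac\lambda n|P|(F)$. Changing signs or shrinking coordinates keeps a point in $K$. The non-negative part of $K$ is a polymatroid, and so is its intersection with a box $[0,v]$. Linear functions are maximized on polymatroids by the greedy algorithm [2].

**Notation.** The norm $\|\cdot\|$ is Euclidean. Absolute values, minima and inequalities of vectors are coordinatewise. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only universal constants. Let $g\sim\mathcal N(0,I_p)$, and let $G_T=\mathbb E\sup_{s\in T}g^\top s$ be the Gaussian width of $T$.

Put $q(t)=\mathbb P(|g_1|>t)$. Then $q(1)>1/4$. Log-concavity gives $q(t+u)\le q(t)q(u)$, and hence
$$\mathbb E(|g_1|-t)_+^2\le q(t).\tag{1}$$

**Problem definition.** The data are $D=(d_1,\dots,d_n)$. Each loss $l(\cdot;d)$ is convex and $L$-Lipschitz on a set $\Theta$, and
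$$\hat{\mathcal L}(\theta;D)=\frac1n\sum_{i=1}^n l(\theta;d_i)+\frac\Delta2\|\theta\|^2.$$
We consider two cases.

- **Convex case:** $\Delta=0$ and $\Theta=\{\|\theta\|\le B\}$.
- **Strongly convex case:** $\Delta>0$ and $\Theta=\mathbb R^p$.

The primal problem is to minimize $\hat{\mathcal L}+\frac\lambda n\Omega_\infty$ over $\Theta$. Exchanging minimum and maximum shows that its value is $-\min_K\varphi_D$, where
$$\varphi_D(s)=\hat{\mathcal L}^*(-s)=\max_{\theta\in\Theta}\big\{-s^\top\theta-\hat{\mathcal L}(\theta;D)\big\}.$$
The *dual excess risk* of an output $s^{priv}\in K$ is $\mathbb E\varphi_D(s^{priv})-\min_K\varphi_D$. This is the criterion of [20].

## 3 Related work

Two datasets are neighbors if they differ in one record.

**Definition 1 (Concentrated differential privacy [6]).** An algorithm $\mathcal A$ is $\rho$-zCDP if $D_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\alpha\rho$ for all neighbors $D,D'$ and all $\alpha>1$. Here $D_\alpha$ is the Rényi divergence.

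We use the following facts from [6].

- Privacy parameters add under adaptive composition.
- Adding $\mathcal N(0,v^2I)$ to a statistic of Euclidean sensitivity $\chi$ is $\chi^2/(2v^2)$-zCDP.
- Datasets differing in $k$ records give outputs with Kullback-Leibler divergence at most $\rho k^2$.
- A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private.

Throughout, $0<\rho\le1$ and
$$\sigma=\frac{L}{n\sqrt\rho}.$$
For $\epsilon\le1$ and $\delta\le1/2$, our upper bounds therefore hold under $(\epsilon,\delta)$-privacy with $\sigma\asymp L\sqrt{\log(1/\delta)}/(n\epsilon)$. Our lower bounds concern zCDP.

For the primal problem, [4] gave worst-case rates and [21] gave bounds in terms of Gaussian width. The closest work is [20], which applies the private Frank-Wolfe algorithm of [21] to the dual. General private saddle-point methods [3, 22] have privacy terms that grow with the dimension. Table 1 compares these bounds with ours.

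| Optimization | Risk | Excess risk | Reference |
|---|---|---|---|
| Saddle-point methods | Convex | $\tilde O(\sigma\sqrt p)$ | [3, 22] |
| Frank-Wolfe | Strongly convex | $\tilde O((\sigma G_K)^{2/3}\log N_K)$ | [20] |
| Algorithm 1 | Convex | $O(\sqrt{\mathcal R})$ | Theorem 1 |
| Algorithm 1 | Strongly convex | $O(\mathcal W)$ | Theorem 2 |

*Table 1: Lipschitz constants, curvature and diameters are suppressed, and [20] uses an $L_1$-Lipschitz constant. $N_K$ is the number of vertices of $K$. The quantities $\mathcal R\le\mathcal W\le\min\{\sigma G_K,p\sigma^2\}$ are defined in (2).*

The regularized exponential mechanism [12] uses a strongly convex potential whose change between neighbors is Lipschitz. We also sample from a Gibbs distribution, but our potential need not be strongly convex. Geometric upper and lower bounds for private linear queries appear in [5, 18].

For Gaussian denoising, sharp rates are classical on boxes [9] and $\ell_q$ balls [8]. On general convex sets the rate is a fixed point of local entropy, attained by a packing-based estimator [16]. Near-optimal estimators for symmetric norm balls are given in [17]. Soft thresholding is analyzed on general sign-invariant convex sets in [14], with logarithmic losses. Corollary 1 has no such loss.

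## 4 Private dual risk minimization

Let $b\sim\mathcal N(0,\sigma^2I_p)$ and $K_b=\{s\in K:|s|\le|b|\}$. Define the *squared clipped radius* and the *clipped width*
$$\mathcal R=\mathbb E\max_{s\in K_b}\|s\|^2,\qquad \mathcal W=\mathbb E\max_{s\in K_b}b^\top s.\tag{2}$$
Let $\mathcal E$ be the smallest dual excess risk that a $\rho$-zCDP algorithm can guarantee for all admissible losses and datasets. The algorithm knows $l$, $F$ and $\lambda$.

**Theorem 1 (Convex case).** For every $F,\lambda,n$ and $p$,
$$\mathcal E\asymp B\min\{L,\sqrt{\mathcal R}\}.$$

**Theorem 2 (Strongly convex case).** For every $F,\lambda,n$ and $p$,
$$\min\{L^2,\mathcal R\}/\Delta\ \lesssim\ \mathcal E\ \lesssim\ \min\{L^2,\mathcal W\}/\Delta.$$
The upper bound is tight under either of the following conditions:

(a) $F$ is integer-valued and $\lambda\sqrt\rho\ge L\sqrt{\log(ep)}$;

(b) $n\sqrt\rho\ge p\sqrt{\log(ep)}$ and $\rho\le\rho_0$, where $\rho_0>0$ is universal.

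For a weighted Lasso, $K$ is a box with half-sides $w_j$, and
$$\mathcal R\asymp\sum_j\min\{w_j,\sigma\}^2,\qquad\mathcal W\asymp\sigma\sum_j\min\{w_j,\sigma\}.$$
Take $L=B=\Delta=1$ and $\sigma\le1$. The choice $w_j=\sigma$, $p\le\sigma^{-2}$, shows that bounds in terms of $G_K$ alone cannot improve on $\sqrt{\sigma G_K}$ in the convex case and $\sigma G_K$ in the strongly convex case. For individual norms these can be polynomially loose. With $w_j=j^{-2}$ and $p\ge\sigma^{-1/2}$ we have $G_K\asymp1$, but the optimal rates are $\sigma^{3/4}$ and $\sigma^{3/2}$.

We begin with three elementary facts. Put
$$N(b)=\max_{s\in K_b}\|s\|,\qquad\Psi(Q)=\mathbb E\max_{u\in Q}\{b^\top u-\|u\|^2/2\}.$$

**Lemma 1.**

(i) If $\mathcal R<\sigma^2/4$, then $\|s\|^2\le4\mathcal R$ for all $s\in K$.

(ii) $\mathbb EN^4\le17\mathcal R^2$.

(iii) $\mathcal W/2\le\Psi(K)\le\mathcal W$.

*Proof.* For $s\in K$, the vector $\min(|s|,|b|)$ lies in $K_b$. Thus
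$$\mathcal R\ge\tfrac14\sum_j\min\{s_j^2,\sigma^2\}\ge\tfrac14\min\{\|s\|^2,\sigma^2\}.$$
This gives (i), and also (ii) when $\mathcal R<\sigma^2/4$. Otherwise, note that $N(b)=\max_{s\in K}\|\min(|s|,|b|)\|$ is 1-Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Var}(N^2)\le4\sigma^2\mathcal R\le16\mathcal R^2$.

For (iii), clipping shows that the maximizer in $\Psi(K)$ lies in $K_b$. If $s\in K_b$ has the signs of $b$, then $\|s\|^2\le b^\top s$. ∎

### 4.1 Thresholds for symmetric submodular polyhedra

The next theorem assigns a threshold to each coordinate. Noise rarely crosses these thresholds. Every point of $K$ has small Euclidean mass below them and small weighted $L_1$ mass above them.

**Theorem 3 (Thresholds).** There are $\tau_j\in\{0\}\cup(1,\infty)$ such that
$$\sigma^2\sum_jq(\tau_j)\le64\,\mathcal R,\qquad\max_{s\in K}\sum_j|s_j|\min\{|s_j|,\sigma\tau_j\}\le48\,\mathcal R.$$

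The proof runs a greedy norm-maximization procedure, of the kind used in [11], inside a random box. Deriving fixed thresholds from the expected gains of a random solution is an idea familiar from prophet inequalities [10].

By rescaling $F$, assume in this subsection that $\sigma=1$ and $K=|P|(F)$. For non-negative $x\in K$, let
$$c_j(x)=\min_{A\ni j}\{F(A)-x(A)\}.$$
This is the amount by which $x_j$ can still be increased.

**Lemma 2.** For non-negative $x,s\in K$, we have $\sum_j(s_j-c_j(x))_+\le x(V)$.

*Proof.* Let $T=\{j:s_j>c_j(x)\}$. For $j\in T$, let $A_j$ attain $c_j(x)$, and let $A=\bigcup_{j\in T}A_j$. The function $F-x$ is non-negative and submodular, hence subadditive. Therefore
$$s(T)\le F(A)\le x(A)+\sum_{j\in T}c_j(x).\qquad∎$$

*Proof of Theorem 3.* Start from $x=0$ with every coordinate free. Repeatedly choose the free coordinate with the largest score $\min\{|g_j|,c_j(x)\}$, breaking ties by index, and fix $x_j$ at that score. Scores only decrease, so the chosen values are non-increasing.

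The final $x$ lies in $K_g$. Thus $a_j=\mathbb Ex_j^2$ satisfies $\sum_ja_j\le\mathcal R$. Each $a_j$ is positive, because $j$ is chosen first with positive probability.

For $t>0$, let $x^t$ be the state after all choices of value greater than $t$. Then $\int_0^\infty x^t(V)\,dt=\|x\|^2$. By Lemma 2, every non-negative $s\in K$ satisfies
$$\sum_j\int_0^\infty\mathbb E\big(s_j-c_j(x^t)\big)_+\,dt\le\mathcal R.\tag{3}$$

We next show that $c_j(x^t)$ is usually small. Let $\tilde x^t$ be the corresponding state when $j$ is excluded from the procedure. It is independent of $g_j$, and it equals $x^t$ whenever $x_j\le t$.

Let $E=\{c_j(\tilde x^t)>t\}$. If $E$ holds and $|g_j|>t$, then $x_j>t$. Otherwise $j$ would be free in the state $x^t=\tilde x^t$ with a score above $t$, which is impossible. Hence
$$\mathbb P(E)\,q(t)\le\mathbb P(x_j>t)\le a_j/t^2.$$
Since $\{c_j(x^t)>t\}\subseteq E\cup\{x_j>t\}$, we obtain
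$$\mathbb P\big(c_j(x^t)>t\big)\le\frac{2a_j}{t^2q(t)}.\tag{4}$$

If $a_j\ge1/64$, set $\tau_j=0$. Otherwise define $\tau_j>1$ by $q(\tau_j)=4a_j$. In both cases $q(\tau_j)\le64a_j$, which proves the first claim.

Only coordinates with $\tau_j>1$ contribute to the second claim. For these, put $\ell_j=4\sqrt{a_j}<1/2$. We have $t^2q(t)\ge4a_j$ on both $[\ell_j,1]$ and $[1,\tau_j]$. So (4) is at most $1/2$ there, and (3) gives
$$\sum_jI_j\le2\mathcal R,\qquad I_j=\int_{\ell_j}^{\tau_j}(s_j-t)_+\,dt.$$

If $s_j\ge\tau_j$, integrating over $[\tau_j/2,\tau_j]$ gives $\tau_js_j\le8I_j$. If $s_j<\tau_j$, then $I_j=(s_j-\ell_j)_+^2/2$, so $s_j^2\le4I_j+32a_j$. Summing gives the bound $16\mathcal R+32\mathcal R$. ∎

Theorem 3 fails for general sign-invariant convex bodies. Take $\sigma=1$, and let $K$ be the convex hull of $2^d$ cubes $[-\sqrt d,\sqrt d]^d$ on disjoint blocks. Then $\mathcal R\le G_K\lesssim d^{3/2}$. For large $d$, the first inequality forces some block to have all thresholds $\gtrsim\sqrt d$. A vertex of that cube makes the second sum $\gtrsim d^2$.

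### 4.2 Private sketched Frank-Wolfe algorithm

We cover $K$ by cells of small diameter, indexed convexly by a low-dimensional vector. The construction does not use the data.

In the convex case, set
$$r=9\sqrt{\mathcal R},\qquad\mu=r/B,\qquad Q=\Big\{u\in K:\sigma\sum_j\tau_j|u_j|\le48\mathcal R\Big\}.$$
In the strongly convex case, set $r=9\sqrt{\mathcal W}$, $\mu=\Delta$ and $Q=K$.

For a linear map $M:\mathbb R^p\to\mathbb R^m$ and $y\in MQ$, define the non-empty cell
$$K(y)=\{s\in K:\ \|s-u\|\le r\text{ for some }u\in Q\text{ with }Mu=y\}.$$
The set $\{(s,y):s\in K(y)\}$ is compact and convex.

**Lemma 3.** There is a surjective $M$ with $m\le6r^2/\sigma^2$ such that the cells cover $K$ and have diameter at most $4r$.

*Proof.* We first check that $\Psi(Q)\le r^2$ and that every $s\in K$ is within distance $r$ of $Q$. In the strongly convex case this follows from Lemma 1(iii).

In the convex case, let $u$ retain the coordinates of $s$ with $|s_j|\ge\sigma\tau_j$ and vanish elsewhere. Theorem 3 gives $u\in Q$ and $\|s-u\|^2\le48\mathcal R$. Moreover, for any $u$,
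$$b_ju_j-u_j^2/2\le\sigma\tau_j|u_j|+(|b_j|-\sigma\tau_j)_+^2/2.$$
By (1), $\Psi(Q)\le48\mathcal R+32\mathcal R\le r^2$.

It remains to find $M$ such that every point of $Q\cap\ker M$ has norm at most $r$. Indeed, if $u,u'\in Q$ and $Mu=Mu'$, then $(u-u')/2\in Q\cap\ker M$. The diameter bound follows.

If $r<\sigma$, Lemma 1(i) allows $m=0$. Otherwise let $T=\{u/r:u\in Q,\ \|u\|=r\}$. If $T$ is empty, $m=0$ again works. If not,
$$G_T\le\frac{\Psi(Q)+r^2/2}{\sigma r}\le\frac{3r}{2\sigma}.$$
Gordon's inequality [13] states that an $m\times p$ standard Gaussian matrix satisfies
$$\mathbb E\min_{v\in T}\|Mv\|\ge m/\sqrt{m+1}-G_T$$
for every closed subset $T$ of the unit sphere. The right side is positive for $m=\lceil5r^2/\sigma^2\rceil$. Choose $M$ whose kernel misses $T$, and delete dependent rows. Since $Q$ is convex and contains $0$, this $M$ has the required property. ∎

---

**Algorithm 1: Private sketched Frank-Wolfe**

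**Data:** $D$ and the public cells $K(y)$. Put
$$\Phi_D(\theta)=\frac1n\sum_il(\theta;d_i)+\frac\mu2\|\theta\|^2,\qquad\varphi_D^\mu(s)=\max_{\theta\in\Theta}\{-s^\top\theta-\Phi_D(\theta)\}.$$

1. Let $U_D(y)=\min_{s\in K(y)}\varphi^\mu_D(s)$ and $\beta=\mu/(4\sigma^2)$. Draw $y\in MQ$ with density proportional to $e^{-\beta U_D(y)}$. If $m=0$, use the only cell.
2. Let $s_0$ be the point of $K(y)$ with smallest norm. Compute $\theta_0=\arg\min_{\theta\in\Theta}\{\Phi_D(\theta)+s_0^\top\theta\}$.
3. Draw $b\sim\mathcal N(0,\sigma^2I_p)$.

**Result:** $s^{priv}\in\arg\max_{s\in K(y)}(\theta_0+2b/\mu)^\top s$.

---

**Theorem 4 (Privacy guarantee).** Algorithm 1 is $\rho$-zCDP.

*Proof.* Let $\Phi_0,\Phi_1$ correspond to neighboring datasets. Their difference $\psi=\Phi_1-\Phi_0$ is $\chi$-Lipschitz, where $\chi=2L/n$. For every real $t$, define
$$\varphi_t(s)=\sup_{\theta\in\Theta}\{-s^\top\theta-\Phi_0(\theta)-t\psi(\theta)\},$$
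$$U_t(y)=\min_{s\in K(y)}\varphi_t(s),\qquad Z_t=\int_{MQ}e^{-\beta U_t(y)}\,dy.$$
The function $\Phi_0+t\psi$ need not be convex. Nevertheless, $\varphi_t(s)$ is jointly convex in $(t,s)$, as a supremum of affine functions. Hence $U_t(y)$ is jointly convex in $(t,y)$.

Prékopa's theorem [19] says that marginals of log-concave functions are log-concave. Thus, for $\alpha>1$,
$$Z_\alpha Z_0^{\alpha-1}\le Z_1^\alpha.\tag{5}$$

Fix $s$, and let $\theta_1$ attain $\varphi_1(s)$. Strong convexity of $\Phi_1$ gives
$$\begin{aligned}
\varphi_t(s)&\le\varphi_1(s)-(t-1)\psi(\theta_1)+\sup_{v\ge0}\{|t-1|\chi v-\mu v^2/2\}\\
&=\varphi_1(s)-(t-1)\psi(\theta_1)+\frac{(t-1)^2\chi^2}{2\mu}.
\end{aligned}$$
In particular, $\varphi_t$ is finite. Add this inequality at $t=\alpha$ to $\alpha-1$ times the inequality at $t=0$. The terms containing $\psi(\theta_1)$ cancel. Taking $s$ to minimize $\varphi_1$ on $K(y)$ yields
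$$U_\alpha(y)+(\alpha-1)U_0(y)\le\alpha U_1(y)+\frac{\alpha(\alpha-1)\chi^2}{2\mu}.\tag{6}$$

Let $\pi_0,\pi_1$ be the two sampling densities. By (5) and (6),
$$\int\pi_1^\alpha\pi_0^{1-\alpha}
=\frac{Z_0^{\alpha-1}}{Z_1^\alpha}\int e^{-\beta(\alpha U_1-(\alpha-1)U_0)}
\le e^{\alpha(\alpha-1)\beta\chi^2/(2\mu)}.$$
Since $\beta\chi^2/(2\mu)=\rho/2$, Step 1 is $\rho/2$-zCDP.

Given $y$, strong convexity bounds the sensitivity of $\theta_0$ by $\chi/\mu$. Releasing $\theta_0+2b/\mu$ therefore costs another $\rho/2$. The output is a function of these two releases. ∎

**Theorem 5 (Utility guarantee).** The dual excess risk of Algorithm 1 is at most $29Br$ in the convex case and $44r^2/\Delta$ in the strongly convex case.

*Proof.* We first recall the standard bound for Gibbs sampling (compare [15]). Translate $U_D$ so that its minimum is $0$, attained at $0$, and extend it by $+\infty$ outside its domain. Convexity gives $U_D(ty)\le tU_D(y)$ for $0<t\le1$. Therefore $\beta^m\int e^{-\beta U_D}$ is non-decreasing in $\beta$. Differentiating its logarithm bounds the expected excess by $m/\beta$. Since the cells cover $K$, the original $U_D$ satisfies
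$$\mathbb EU_D(y)-\min_K\varphi_D^\mu\le m/\beta\le24r^2/\mu.\tag{7}$$

In the convex case, $\varphi_D$ is $B$-Lipschitz and $\varphi_D^\mu\le\varphi_D\le\varphi_D^\mu+\mu B^2/2$. Any point of the sampled cell therefore has expected excess at most
$$4Br+24r^2/\mu+\mu B^2/2\le29Br.$$

In the strongly convex case, $\varphi_D=\varphi_D^\mu$ is $1/\Delta$-smooth and $\nabla\varphi_D(s_0)=-\theta_0$. Let $s_y$ minimize it on $K(y)$. Then
$$\begin{aligned}
\varphi_D(s^{priv})-\varphi_D(s_y)&\le\theta_0^\top(s_y-s^{priv})+8r^2/\Delta&&\text{(smoothness and convexity)}\\
&\le\tfrac2\Delta\,b^\top(s^{priv}-s_y)+8r^2/\Delta&&\text{(choice of }s^{priv}).
\end{aligned}$$
The vector $v=(s^{priv}-s_y)/2$ lies in $K$ and has norm at most $2r$. Hence $\mathbb Eb^\top v\le\Psi(K)+2r^2\le3r^2$. The last display thus has expectation at most $20r^2/\Delta$. Adding (7) finishes the proof. ∎

The constant output $0$ has excess at most $\hat{\mathcal L}(0;D)-\min_\Theta\hat{\mathcal L}$. This is at most $BL$ in the convex case and $L^2/(2\Delta)$ in the strongly convex case. Choosing the algorithm with the better guarantee proves the upper bounds in Theorems 1 and 2.

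### 4.3 Lower bounds

Linear losses suffice. Take $l(\theta;d)=-d^\top\theta$ with $\|d\|\le L$, and let $\bar d$ be the mean record. In the two cases, respectively,
$$\varphi_D(s)=B\|s-\bar d\|\qquad\text{and}\qquad\varphi_D(s)=\|s-\bar d\|^2/(2\Delta).\tag{8}$$
The maximizer in the definition of $\mathcal R$ supplies a hard distribution for $\bar d$. Below, $I$ denotes mutual information and $c_0=10^{-5}$.

**Lemma 4.** For $0<\eta\le\sqrt{\mathcal R}$, there is a random $z\in K$ with $\|z\|\le\eta$ such that every random vector $w$ with $I(z;w)\le c_0\eta^2/\sigma^2$ satisfies $\mathbb E\|w-z\|\ge c_0\eta$.

*Proof.* Choose measurably a point of largest norm in $K_b$, with the signs of $b$. Let $z$ be its projection onto the ball of radius $\eta$. Lemma 1(ii) and the Paley-Zygmund inequality give $\mathbb P(N^2\ge\mathcal R/2)\ge1/68$. Hence
$$\nu^2:=\mathbb E\|z\|^2\ge\eta^2/136.$$

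We may assume that $\|w\|\le\eta$, by projection, and that $w$ is independent of $b$ given $z$. Put
$$X=\sum_jw_j\operatorname{sign}(b_j)\min\{|b_j|,|w_j|\}.$$
For a fixed vector $w$, symmetry of $b$ gives
$$\mathbb Ee^{X/\sigma^2}\le\prod_j\mathbb E\cosh(w_jb_j/\sigma^2)=e^{\|w\|^2/(2\sigma^2)}.$$
The variational formula for relative entropy therefore yields $\mathbb E[X-\|w\|^2/2]\le\sigma^2I(z;w)$.

The $j$th term of $X$ is at least $w_j^2-2|w_j||w_j-z_j|$. If $w_jb_j\ge0$, this follows from $|b_j|\ge|z_j|$. If $w_jb_j<0$, it follows from $|w_j-z_j|\ge|w_j|$. Consequently,
$$\tfrac12\mathbb E\|w\|^2-2\sqrt{\mathbb E\|w\|^2\;\mathbb E\|w-z\|^2}\le c_0\eta^2.$$

If $\mathbb E\|w-z\|^2\le\nu^2/100$, then $\sqrt{\mathbb E\|w\|^2}\ge0.9\nu$. The left side is then at least $0.225\nu^2>c_0\eta^2$, a contradiction. Since $\|w-z\|\le2\eta$, we conclude that $\mathbb E\|w-z\|\ge\nu^2/(200\eta)\ge c_0\eta$. ∎

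*Proof of the general lower bounds in Theorems 1 and 2.* Put
$$\eta=\min\{L,\sqrt{\mathcal R}\},\qquad\kappa=\sqrt{c_0}/2,\qquad k=\lceil\kappa n\eta/L\rceil\le n.$$
Encode a vector $z\in K$ with $\|z\|\le\eta$ by $k$ records equal to $\kappa nz/k$, followed by zeros. The records have norm at most $L$, and $\bar d=\kappa z\in K$.

If $k\ge2$, draw $z$ as in Lemma 4. Comparing with the all-zero dataset gives
$$I(z;s^{priv})\le\rho k^2\le4\kappa^2\eta^2/\sigma^2=c_0\eta^2/\sigma^2.$$
Applying the lemma to $s^{priv}/\kappa$ gives $\mathbb E\|s^{priv}-\bar d\|\ge c_0\kappa\eta$.

If $k=1$, choose $v\in K$ of norm $\eta$ and let $z=\pm v$ uniformly. The two datasets are neighbors. By Pinsker's inequality, their outputs have total variation distance at most $1/\sqrt2$. So $\mathbb E\|s^{priv}-\bar d\|\ge(1-1/\sqrt2)\kappa\eta$.

Both lower bounds now follow from (8) and Jensen's inequality. This completes Theorem 1. ∎

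*Proof of Theorem 2 under condition (a).* It suffices to show $\mathcal W\lesssim\mathcal R$. Put $a=\lambda/n$ and $\zeta=\max\{1,\|b\|_\infty/a\}$. Since $a\ge\sigma\sqrt{\log(ep)}$, we have $\mathbb E\zeta^4\lesssim1$.

Let $v_j$ be the largest number of the form $a2^{-i}$, with $i\ge0$ an integer, that is at most $|b_j|$. Then $|b|\le2\zeta v$, so
$$\max_{s\in K_b}b^\top s\le4\zeta^2\max\{v^\top x:x\in K,\ 0\le x\le v\}.$$

The greedy algorithm solves the last problem by raising the coordinates as far as possible, in decreasing order of $v_j$. We claim that it sets every $x_j$ to $0$ or $v_j$. By induction, when it reaches $j$, all earlier coordinates are integer multiples of $v_j$. So are all values $aF(A)$, and hence so is the remaining capacity of $j$. This proves the claim.

Therefore $v^\top x=\|x\|^2\le N(b)^2$. Cauchy-Schwarz and Lemma 1(ii) give $\mathcal W\le4\mathbb E[\zeta^2N^2]\lesssim\mathcal R$. ∎

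In general $\mathcal W$ can be much larger than $\mathcal R$, as for a box with sides much smaller than $\sigma$. Condition (b) therefore needs a different argument, given in the appendix.

**Corollary 1 (Denoising).** The minimax squared-error risk of estimating $s\in K$ from $s+b$ is $\asymp\mathcal R$. Soft thresholding at the levels $\sigma\tau_j$ has risk at most $160\mathcal R$.

*Proof.* At unit noise, soft thresholding at $\tau$ estimates a scalar $u$ with risk at most
$$\min\{\mathbb E(|g_1|-\tau)_+^2+u^2,\ 1+\tau^2\}$$
by [7]. For $\tau=0$ or $\tau>1$, this is at most $q(\tau)+2|u|\min\{|u|,\tau\}$. Theorem 3 gives the upper bound.

For the lower bound, use Lemma 4 with $\eta=\sqrt{\mathcal R}$ and the signal $\sqrt{c_0}\,z$. The observation carries information at most $c_0\eta^2/(2\sigma^2)$ about $z$. ∎

Thus, below the trivial level $BL$, the minimax dual excess risk in the convex case is of the order of $B$ times the root-mean-square denoising error on $K$.

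For example, $F(A)=\min\{|A|,1\}$ makes $K$ an $L_1$ ball of radius $a=\lambda/n$. By [8], $\mathcal R\asymp a\sigma\sqrt{\log(ep\sigma/a)}$ when $\sigma\sqrt{\log(ep)}\le a\le p\sigma$. Condition (a) holds in this range, so both theorems are tight, including the logarithm.

## 5 Conclusion and future work

For convex Lipschitz losses, the cost of privacy in the dual of a submodular-regularized problem is determined by the clipped radius of the dual polytope. With strong convexity, the clipped width determines it under either condition of Theorem 2.

Three questions remain. The strongly convex bounds need not match outside conditions (a) and (b). We have not proved matching lower bounds for general $(\epsilon,\delta)$-private algorithms. Finally, Algorithm 1 uses exact convex optimization and exact log-concave sampling, and we have not analyzed the running time of an approximate implementation.

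## Appendix: Proof of Theorem 2 under condition (b)

We encode a Gaussian vector in the data. Privacy makes each coordinate of its posterior mean small. Submodularity then shows that correlations between these coordinates cannot help much.

**The optimal value.** Let $\kappa>0$ be a small universal constant, fixed at the end, and let $\rho_0=\kappa^4$. Define
$$H(v)=\max_{s\in K}\{\kappa\sigma v^\top s-\|s\|^2/2\},\qquad A=\mathbb EH(g).$$
The function $H$ is convex, vanishes at $0$, and is a non-decreasing function of $|v|$. Since $K$ is convex and contains $0$, for $t\ge0$ we have
$$H(tv)\le\max\{t,t^2\}H(v),\qquad H(v+v')\le2H(v)+2H(v').\tag{9}$$
Together with Lemma 1(iii), this gives $A\ge\kappa^2\mathcal W/2$. Jensen's inequality and (9) give $H(\mathbf 1)\le\frac\pi2A$.

For $v\ge0$, duality gives
$$H(v)=\min_{\theta\ge0}\Big\{\frac\lambda nf(\theta)+\frac12\|\kappa\sigma v-\theta\|^2\Big\}.$$
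The expression in braces is submodular in $(v,\theta)$ for the coordinatewise maximum $\vee$ and minimum $\wedge$. Taking the maximum and minimum of two minimizers shows that $H$ is submodular on $\mathbb R_+^p$. With monotonicity, this implies that $H(v\vee u)-H(v)$ is non-increasing in $v$.

We now derive the correlation-gap inequality that we need; see [1] for sharper forms. Let $X,Y\ge0$ be independent random vectors. Suppose that $Y$ has independent coordinates and that $Y_j$ stochastically dominates $X_j$. Let $Y_{<j}$ retain only the first $j-1$ coordinates of $Y$. Then
$$H(X)\le H(X\vee Y)\le H(Y)+\sum_j\big[H(Y_{<j}\vee X_je_j)-H(Y_{<j})\big].$$
Replacing $X_j$ by $Y_j$ can only increase the expectation, and the resulting sum telescopes. Thus
$$\mathbb EH(X)\le2\,\mathbb EH(Y).\tag{10}$$

**The data.** Put $\gamma=\sqrt\rho/\kappa\le\kappa$. Reserve $n_0=\lfloor n/p\rfloor$ records for each coordinate. In block $j$, set the first $\min\{n_0,\lfloor|g_j|/\gamma\rfloor\}$ records to $L\operatorname{sign}(g_j)e_j$. Set all other records to zero. Changing $g_j$ by $\pm\gamma$ changes at most one record.

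Write $\bar d=\kappa\sigma v$. Since $L/n=\kappa\sigma\gamma$,
$$\xi:=\|v-g\|_\infty\le\kappa+(\|g\|_\infty-n_0\gamma)_+.$$
Condition (b) gives $n_0\gamma\ge\sqrt{\log(ep)}/(2\kappa)$. By (1) and $q(t)\le e^{-t^2/2}$, we get $\mathbb E\xi^2=O(\kappa^2)$. Hence
$$\mathbb EH(v-g)\le\mathbb E[\xi+\xi^2]\,H(\mathbf 1)=O(\kappa)A.\tag{11}$$

**The posterior mean.** Let $\hat g=\mathbb E[g\mid s^{priv}]$. Fix $j$ and an event $E$ of positive probability determined by $s^{priv}$. The output distributions of a zCDP algorithm are mutually absolutely continuous, so we may write
$$\mathbb P(E\mid g_j=t)=e^{-\omega(t)^2},\qquad0\le\omega(t)<\infty.$$

For output distributions $P,P'$ on neighbors, Hölder's inequality gives $P(E)\le(e^{\alpha\rho}P'(E))^{1-1/\alpha}$. By concavity, this remains true after averaging over the other coordinates of $g$. Optimizing over $\alpha>1$ gives $|\omega(t)-\omega(t-\gamma)|\le\sqrt\rho$.

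The conditional density of $g_j$ given $E$ is proportional to $e^{-t^2/2-\omega(t)^2}$. Its relative entropy with respect to its translate by $\gamma$ is non-negative. Therefore
$$0\le-\gamma\,\mathbb E[g_j\mid E]+\gamma^2/2+2\sqrt\rho\,\mathbb E[\omega(g_j)\mid E]+\rho.$$
Its relative entropy with respect to $\mathcal N(0,1)$ is also non-negative, so $\mathbb E[\omega(g_j)^2\mid E]\le\log(1/\mathbb P(E))$. Combining these bounds gives
$$\mathbb E[g_j\mid E]\le\kappa\Big(1+2\sqrt{\log(1/\mathbb P(E))}\Big).$$

Apply this to $E=\{\hat g_j>\kappa(1+2t)\}$, and argue symmetrically for the lower tail. We obtain
$$\mathbb P\big(|\hat g_j|>\kappa(1+2t)\big)\le2e^{-t^2}\qquad(t\ge0).$$
Thus $|\hat g_j|$ is stochastically dominated by $C\kappa(1+|g_j|)$ for a universal $C$. For $C\kappa\le1$, (9) and (10) give
$$\mathbb EH(\hat g)=O(\kappa)A.\tag{12}$$

**The excess risk.** By (8), $\Delta$ times the average dual excess risk equals
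$$\mathbb EH(v)-\mathbb E\big[\kappa\sigma v^\top s^{priv}-\|s^{priv}\|^2/2\big].$$
Since $\mathbb E[(g-\hat g)^\top s^{priv}]=0$, the second expectation is at most
$$\mathbb EH(\hat g+v-g)\le2\mathbb EH(\hat g)+2\mathbb EH(v-g).$$
By (9), the first is at least $A/2-\mathbb EH(v-g)$. Equations (11) and (12) bound the difference below by $(1/2-O(\kappa))A$. For a sufficiently small universal $\kappa$, this is at least $A/4\ge\kappa^2\mathcal W/8$. Hence $\mathcal E\gtrsim\mathcal W/\Delta$. ∎
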